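# Active Manifolds without Prox-Regularity: Rigidity in Codimension One, Branching in Higher Codimension

Claude

*Autonomous unpublished manuscript*

Prox-regularity makes the active manifold of a partly smooth function unique. Without it, uniqueness is known to fail at a single point of a planar example. We ask at how many points it can fail, and find that the answer depends on the codimension. For a function that is locally Lipschitz relative to its domain, an active hypersurface agrees to all available orders with every other active manifold, except on a rectifiable subset of one dimension less. In every higher codimension we construct a Lipschitz, Clarke regular function that has, at each point of an open piece of an active manifold, a continuum of active manifolds with distinct curvatures. For locally Lipschitz functions in codimension two, we determine exactly which leading terms can separate active manifolds in this way. It follows that, in three or more variables, strong critical points can fail to be local minimizers for an open set of linear perturbations.

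*Keywords:* Nonsmooth optimization, partly smooth, active manifold, Clarke regular, prox-regular, strong critical point, rectifiable set

*2020 Mathematics Subject Classification:* Primary: 49J52, Secondary: 90C31, 28A75

## 1. Introduction

The study of active manifolds goes back to Burke and Moré [1] in 1988 and Wright [14] in 1993, who described the faces and surfaces of a convex set on which optimization algorithms eventually settle. Lewis [8] later isolated the geometry involved, calling a function "partly smooth" when it is smooth along a manifold and has a continuously varying kink across it. It is customary to speak of *the* active manifold, but the definition does not single one out. Indeed, [8, Sec. 7] exhibits a regular, locally Lipschitz function on the plane for which a line and a parabola are both active at the origin. The origin passes the second-order test along the line, yet it is not a local minimizer.

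In 2004 Hare and Lewis [7] proved that prox-regularity removes both defects: the active manifold becomes unique [7, Cor. 4.2], and strong critical points become local minimizers [7, Thm 6.2]. Later work has kept this hypothesis. Drusvyatskiy and Lewis [5] require it for a single nondegenerate subgradient, and show that it is necessary for a $\mathcal C^2$ manifold to be identifiable. It also underlies the second-order theory of Hang and Sarabi [6] and the $\mathcal C^1$ theory of Wu, Lee and Xie [15]. For semi-algebraic functions, Drusvyatskiy, Ioffe and Lewis [4] obtain unique active manifolds after a generic linear perturbation, but in that setting prox-regularity is itself generic.

These results do not say what partial smoothness determines on its own. In Lewis's example the two manifolds meet at just one point. Must such points be rare, or can a second active manifold branch off at every point of the first? We know of no earlier treatment of this question.

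Sections 3 and 4 give the positive answer. Suppose $f$ is locally Lipschitz relative to its domain, a class that includes all indicator functions, and let $\mathcal M$ be an active manifold of dimension $d\geq1$. Theorem 4.1 shows that, outside a $(d-1)$-rectifiable subset of $\mathcal M$, the leading Taylor term separating $\mathcal M$ from another active manifold must obey three restrictions. In codimension one no term obeys them all, so the whole Taylor expansion of the active manifold is unique. For curvature we need neither the Lipschitz assumption nor a reference manifold. In particular, an arbitrary function on the plane has only countably many points with two active curves of different curvature (Theorem 4.3).

Sections 5 and 6 give the negative answer. In any codimension $k\ge2$, a Lipschitz and everywhere regular function can have a continuum of $\mathcal C^\infty$ active manifolds, with distinct curvatures, at every point of an open subset of $\mathcal M$. Moreover, its subdifferential along $\mathcal M$ can be any prescribed $k$-dimensional compact convex set. For locally Lipschitz functions and $k=2$, the construction realizes exactly the terms that Theorem 4.1 permits. For $k\geq3$ our classification of these terms is only partial.

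In Section 7 we deduce that, in three or more variables, the failure of the second-order test can persist over an open set of linear perturbations. Section 8 shows that in codimension one, agreement to all orders cannot be improved to equality.

## 2. Notation

We consider functions $f:\mathbf R^n\to(-\infty,+\infty]$. As in [11], $\hat\partial f$ and $\partial f$ denote the regular and limiting subdifferentials, and "regular" means Clarke regular. The support function of a set $K$ is $\sigma_K$. The degree of smoothness $p$ lies in $\{2,3,\dots,\infty\}$.

We use some standard facts about a function $f$ that is Lipschitz near $x$ (see [2, Ch. 2] and [11, Ch. 8, 9]). Its Clarke subdifferential $\partial_cf(x)$ is the convex hull of all limits of gradients at points approaching $x$. This set contains $\partial f(x)$ and depends upper semicontinuously on $x$. Regularity at $x$ is equivalent to $\hat\partial f(x)=\partial f(x)$, and also to $\hat\partial f(x)=\partial_cf(x)$. It implies
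$$f(x+h)=f(x)+\sigma_{\partial f(x)}(h)+o(|h|).\tag{1}$$

We call a set *$j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbf R^j$. Such a set has Hausdorff dimension at most $j$, and it is countable when $j=0$.

The next two definitions are those of [7].

**Definition 2.1 (active manifold).** A $\mathcal C^p$ manifold $\mathcal M$ containing $\bar x$ is *$\mathcal C^p$-active* for $f$ at $\bar x$, and $f$ is *$\mathcal C^p$-partly smooth* there relative to $\mathcal M$, if

(i) $f|_{\mathcal M}$ is $\mathcal C^p$ near $\bar x$;

(ii) at all points of $\mathcal M$ near $\bar x$, $f$ is regular and has a subgradient;

(iii) the affine span of $\partial f(\bar x)$ is a translate of the normal space $N_{\mathcal M}(\bar x)$;

(iv) the restriction of $\partial f$ to $\mathcal M$ is continuous at $\bar x$.

**Definition 2.2 (strong critical point).** Let $\mathcal M$ be active at $\bar x$. Then $\bar x$ is a *strong critical point* relative to $\mathcal M$ if $0$ lies in the relative interior of $\partial f(\bar x)$ and, for some $\varepsilon>0$, we have $f(x)\ge f(\bar x)+\varepsilon|x-\bar x|^2$ for all $x\in\mathcal M$ near $\bar x$.

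We call $x$ a *sharp point* of $\mathcal M$ if condition (iii) holds at $x$. The first part of the next lemma is [8, Prop. 2.10].

**Lemma 2.3 (local sharpness).** *If $\mathcal M$ is active at $\bar x$, then all points of $\mathcal M$ near $\bar x$ are sharp. Two manifolds have the same tangent space at any point that is sharp for both.*

**Proof.** For $x\in\mathcal M$ near $\bar x$, conditions (i) and (ii) place $\partial f(x)$ in a translate of $N_{\mathcal M}(x)$. By (iv), the dimension of $\partial f(x)$ is at least that of $\partial f(\bar x)$, so $x$ is sharp. At a sharp point the normal space is determined by $\partial f(x)$, which gives the second statement. □

To compare active manifolds we write them as graphs. After permuting coordinates, a manifold $\mathcal M$ of dimension $d$ and codimension $k$ is locally the graph of a map $\beta$ from an open subset of $\mathbf R^d$ to $\mathbf R^k$. We assume $d,k\geq1$, since otherwise uniqueness is trivial. Put $f_\beta(t):=f(t,\beta(t))$, and let $K(x)$ be the projection of $\partial f(x)$ on $\mathbf R^k$. If $\mathcal M$ is active at $x=(u,\beta(u))$, then
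$$\partial f(x)=\{(\nabla f_\beta(u)-D\beta(u)^Tw,\;w):w\in K(x)\},\tag{2}$$
and $K(x)$ has nonempty interior. By Lemma 2.3, any other manifold $\mathcal M'$ active at $x$ is locally the graph of a map $\alpha$ with $\alpha(u)=\beta(u)$ and $D\alpha(u)=D\beta(u)$.

**Definition 2.4 (gap).** Let $\mathcal M$ and $\mathcal M'$ be $\mathcal C^p$-active at $x$, as above. They *agree to order $p$* if all derivatives of $\alpha-\beta$ of order at most $p$ vanish at $u$. Otherwise let $m\ge2$ be the lowest order of a nonvanishing derivative. The *gap* and the *value gap* of $\mathcal M'$ over $\mathcal M$ are the homogeneous polynomials
$$P(s):=\frac1{m!}D^m(\alpha-\beta)(u)[s,\dots,s],\qquad R(s):=\frac1{m!}D^m(f_\alpha-f_\beta)(u)[s,\dots,s].$$

Agreement to order $p$ does not depend on the coordinates. For $p=2$ it means that the second fundamental forms are equal. If $f$ is locally Lipschitz relative to its domain, then near $u$ we have
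$$|f_\alpha-f_\beta|\le C|\alpha-\beta|,\tag{3}$$
so the derivatives of $f_\alpha-f_\beta$ of order less than $m$ vanish at $u$.

**Example 2.5 (two active curves).** For the function in [8, Sec. 7] and [7, Ex. 7.1], the graphs of $\beta(t)=0$ and $\alpha(t)=4t^2$ are both active at the origin. Here $f_\beta(t)=t^2$, $f_\alpha(t)=-t^2$ and $K(0)=[-1,1]$. Thus $P(s)=4s^2$ and $R(s)=-2s^2$.

## 3. Condensation and Crossing

The idea behind our positive results is as follows. If many points carry a second active manifold, then some of these manifolds are nearly translates of one another. Translates tend to cross, and Lemma 2.3 forbids this. Three lemmas make the idea precise.

Consider a set $X\subseteq\mathbf R^n$ and an arbitrary map $\xi$ from $X$ to a separable metric space $\Xi$. We call a unit vector $e$ an *approach direction* at $x\in X$ if there are points $x_i\in X\setminus\{x\}$ with
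$$x_i\to x,\qquad \xi(x_i)\to\xi(x),\qquad \frac{x_i-x}{|x_i-x|}\to e .$$
The first lemma adapts a classical argument on contingent cones [12, Ch. IX].

**Lemma 3.1 (condensation).**

(i) *At all points of $X$ outside an $(n-1)$-rectifiable set, every unit vector is an approach direction.*

(ii) *If $n\geq2$, then at all points of $X$ outside an $(n-2)$-rectifiable set, every two-dimensional subspace contains an approach direction.*

**Proof.** Let $C$ stand for a single unit vector in case (i), and for the unit circle of a two-dimensional subspace in case (ii). Fix a countable family of such sets that is dense in the Hausdorff metric.

Suppose $C$ contains no approach direction at $x$. By compactness there is a rational $\varepsilon>0$ such that
$$\operatorname{dist}\Big(\frac{x'-x}{|x'-x|},\,C\Big)>2\varepsilon$$
whenever $x'\in X\setminus\{x\}$ and $(x',\xi(x'))$ is within $\varepsilon$ of $(x,\xi(x))$. Choose $C_0$ in the countable family within $\varepsilon$ of $C$. From a fixed countable cover of $\mathbf R^n\times\Xi$ by sets of diameter less than $\varepsilon$, choose a member containing $(x,\xi(x))$.

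These choices sort the exceptional points into countably many classes. For distinct $x,x'$ in one class, both vectors $\pm(x'-x)/|x'-x|$ lie at distance more than $\varepsilon$ from $C_0$. Hence the orthogonal projection along the span of $C_0$ is injective on the class and has a Lipschitz inverse. □

Below, "convergence in $\mathcal C^1_{\rm loc}$" means uniform convergence of maps and their first derivatives on bounded sets. In the next two lemmas, $B\subseteq\mathbf R^d$ is a closed ball with $u$ in its interior, and the numbers $\tau_i>0$ tend to zero.

**Lemma 3.2 (rescaling).** *Suppose $A_i\to A$ in $\mathcal C^m(B)$, where $m\geq2$. Suppose the derivatives of $A_i$ of order less than $m$ vanish at $u_i$, and $(u_i-u)/\tau_i\to h$. Then*
$$\tau_i^{-m}A_i(u+\tau_is)\to\frac1{m!}D^mA(u)[s-h,\dots,s-h]\quad\text{in }\mathcal C^1_{\rm loc}.$$

**Proof.** The derivatives of order less than $m$ of the left side vanish at $s=(u_i-u)/\tau_i$. Its $m$th derivative tends to $D^mA(u)$ uniformly on bounded sets. Now apply Taylor's formula. □

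**Lemma 3.3 (no crossing).** *Suppose the graphs of the $\mathcal C^1$ maps $\alpha_i,\beta_i:B\to\mathbf R^k$ consist of sharp points, and*
$$\tau_i^{-m}(\alpha_i-\beta_i)(u+\tau_is)\to\Delta(s)\quad\text{in }\mathcal C^1_{\rm loc}.$$
*Then $\Delta$ has no zero at which its derivative is surjective.*

**Proof.** A zero with surjective derivative persists under perturbations that are small in $\mathcal C^1$. For large $i$ the two graphs would therefore meet at a point where $D\alpha_i\ne D\beta_i$, contradicting Lemma 2.3. □

## 4. The Rigidity Theorem

We can now restrict the gaps that occur at typical points of an active manifold.

**Theorem 4.1 (rigidity).** *Let $f$ be locally Lipschitz relative to its domain, and let $\mathcal M$ be the graph of a $\mathcal C^p$ map $\beta:O\to\mathbf R^k$, where $O\subseteq\mathbf R^d$ is open. There is a $(d-1)$-rectifiable set $Z\subseteq O$ with the following property. Suppose $u\in O\setminus Z$, and suppose $\mathcal M$ and $\mathcal M'$ are both $\mathcal C^p$-active at $x=(u,\beta(u))$ but do not agree to order $p$. Then the gap $P$ and value gap $R$ of $\mathcal M'$ over $\mathcal M$ satisfy:*

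(i) *$R\ge\sigma_{K(x)}\circ P$, with equality if $f$ is Lipschitz near $x$;*

(ii) *the degree $m$ of $P$ is even;*

(iii) *there is no $s\in\mathbf R^d$ at which $DP(s)$ is surjective.*

**Proof.** Let $Z$ be the set of all $u$ at which the property fails. For each $u\in Z$ choose a manifold witnessing the failure, and write it as the graph of $\alpha_u$. Choose also a closed ball $B$, with rational centre and radius, containing $u$ in its interior. We take $B$ so small that, over a neighbourhood of $B$, the graphs of $\alpha_u$ and $\beta$ consist of sharp points and $f_{\alpha_u}$, $f_\beta$ are $\mathcal C^p$.

Sorting by $B$ and by the degree $m$ divides $Z$ into countably many classes. On one such class $X$ define
$$\xi(u):=(A_u,G_u):=(\alpha_u-\beta,\;f_{\alpha_u}-f_\beta),$$
an element of the separable space $\mathcal C^m(B;\mathbf R^k\times\mathbf R)$. By Lemma 3.1 (condensation), it suffices to show that $X$ has no point at which every unit vector is an approach direction. Suppose $u$ is such a point. We verify (i)–(iii) for $\alpha_u$, contrary to its choice.

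Given a unit vector $e$, take points $u_i\in X$ approaching $u$ in direction $e$ with $\xi(u_i)\to\xi(u)$, and set $\tau_i=|u_i-u|$. By (3) and Lemma 3.2 (rescaling),
$$\tau_i^{-m}A_{u_i}(u+\tau_is)\to P(s-e),\qquad\tau_i^{-m}G_{u_i}(u+\tau_is)\to R(s-e)\tag{4}$$
in $\mathcal C^1_{\rm loc}$. Setting $s=0$, we see that the points $x_i:=(u,\alpha_{u_i}(u))$ satisfy
$$x_i-x=\tau_i^m\big(0,\,P(-e)+o(1)\big),\qquad f(x_i)-f(x)=\tau_i^m\big(R(-e)+o(1)\big).$$
All subgradients at $x$ are regular, so $R(-e)\ge\langle w,P(-e)\rangle$ for every $w\in K(x)$. If $f$ is Lipschitz near $x$, then (1) gives $R(-e)=\sigma_{K(x)}(P(-e))$. Since $e$ is arbitrary, (i) follows by homogeneity.

If $m$ were odd, applying (i) at $s$ and at $-s$ would give $\langle w,P(s)\rangle=R(s)$ for all $w\in K(x)$. As $K(x)$ has interior, this forces $P=0$, which is false. This proves (ii).

Finally, if (iii) fails, then by homogeneity $DP(e/2)$ is surjective for some unit vector $e$. Combining (4) with the Taylor expansion of $A_u$ gives
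$$\tau_i^{-m}(\alpha_{u_i}-\alpha_u)(u+\tau_is)\to\Delta(s):=P(s-e)-P(s)\quad\text{in }\mathcal C^1_{\rm loc}.$$
Since $P$ is even, $\Delta(e/2)=0$ and $D\Delta(e/2)=-2DP(e/2)$. This contradicts Lemma 3.3 (no crossing). □

In low codimension these restrictions take a simple form.

**Corollary 4.2 (codimensions one and two).** *In the setting of Theorem 4.1, let $\mathcal M$ and $\mathcal M'$ be $\mathcal C^p$-active at $x=(u,\beta(u))$, where $u\notin Z$.*

(i) *If $k=1$, then $\mathcal M$ and $\mathcal M'$ agree to order $p$.*

(ii) *If $k=2$ and $f$ is Lipschitz near $x$, then either they agree to order $p$, or the gap has the form $P(s)=q(s)e$ for a vector $e\in\mathbf R^2$ and a nonnegative homogeneous polynomial $q$.*

**Proof.** By Euler's identity, a real homogeneous polynomial of positive degree has nonzero gradient wherever it is nonzero. Part (i) therefore follows from Theorem 4.1(iii).

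For part (ii), write $P=(P_1,P_2)$ with, say, $P_2\ne0$. On a ball where $P_2$ does not vanish, Theorem 4.1(iii) gives $\nabla P_1(s)=\lambda(s)\nabla P_2(s)$, and Euler's identity gives $\lambda=P_1/P_2$. Hence $P_1/P_2$ has zero gradient on the ball. It follows that $P=qe$ for some polynomial $q$ and some $e\neq0$.

Suppose $q$ takes both signs. Then $R=\sigma_{K(x)}(e)\,q$ on one open set and $R=-\sigma_{K(x)}(-e)\,q$ on another. Both identities must hold everywhere, so $\sigma_{K(x)}(e)+\sigma_{K(x)}(-e)=0$. This is impossible because $K(x)$ has interior. Changing the sign of $e$ if necessary, we obtain $q\ge0$. □

A function may have uncountably many active manifolds, so a statement about each of them does not by itself control all the points of nonuniqueness. For the curvature of hypersurfaces we can control them all, with no assumption on $f$. The planar case is reminiscent of Moore's theorem on disjoint triods [10].

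**Theorem 4.3 (curvature of active hypersurfaces).** *Let $f:\mathbf R^n\to(-\infty,+\infty]$ be any function, where $n\ge2$. The points at which $f$ has two $\mathcal C^2$-active hypersurfaces that do not agree to order two form an $(n-2)$-rectifiable set.*

**Proof.** Choose two such hypersurfaces at each of these points $x$. As before, sort the points into countably many classes. Within a class $X$, the hypersurfaces are graphs of functions $\alpha_x,\beta_x$ over a common ball $B$ in a common coordinate hyperplane. The graphs consist of sharp points, and $x$ lies over the interior of $B$. Put $\xi(x):=(\alpha_x,\beta_x)\in\mathcal C^2(B;\mathbf R^2)$.

Fix $x\in X$, lying over $u$, and write $\alpha,\beta$ for $\alpha_x,\beta_x$. The gap $P$ is a nonzero quadratic form, so we can choose $e$ with $P(e)\ne0$. By Lemma 3.1(ii), it suffices to show that the plane $\mathbf Re\times\mathbf R$ contains no approach direction at $x$.

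Suppose it does. Let the corresponding points $x_i$ lie over $u_i$, and let $\xi(x_i)=(\alpha_i,\beta_i)$. Define
$$c_i:=(\beta_i-\beta)(u_i),\qquad a_i:=\nabla(\beta_i-\beta)(u_i),\qquad\tau_i:=\max\{|u_i-u|,\,|a_i|,\,|c_i|^{1/2}\}.$$
Then $\tau_i\to0$, and $\tau_i>0$ because $x_i\neq x$. Along a subsequence,
$$\big((u_i-u)/\tau_i,\;a_i/\tau_i,\;c_i/\tau_i^2\big)\to(h,a,c)\ne0.$$
The component of $u_i-u$ orthogonal to $e$ is $o(|x_i-x|)$, and $|x_i-x|=O(\tau_i)$. Hence $h\in\mathbf Re$.

Apply the rescaling $\psi\mapsto\tau_i^{-2}(\psi-\beta)(u+\tau_is)$ to $\beta,\alpha,\beta_i,\alpha_i$. By Lemma 3.2 and the convergence $\beta_i\to\beta$ in $\mathcal C^2(B)$, the respective limits in $\mathcal C^1_{\rm loc}$ are
$$0,\qquad P(s),\qquad \ell(s):=c+\langle a,s-h\rangle,\qquad\ell(s)+P(s-h).$$
By Lemma 3.3, no difference of two of these functions has a zero with nonzero gradient.

Comparing the first and third gives $a=0$. The fourth minus the second is then affine with gradient $-\nabla P(h)$, so $\nabla P(h)=0$. Thus $P(h)=0$, and so $h=0$. Consequently $c\ne0$. But both $P+c$ and $P-c$ are now among the differences, and one of them vanishes at a nonzero multiple of $e$, where $\nabla P\ne0$. This is a contradiction. □

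Adding $n-2$ dummy variables to Example 2.5 shows that the dimension of the exceptional set is optimal, both in Theorem 4.3 and in Corollary 4.2(i).

## 5. Functions with Prescribed Active Manifolds

We turn to constructions. Our aim in this section is to start from a family of manifolds, tangent wherever they meet, and produce one regular function for which all of them are active. The first lemma lets us ignore regularity away from the manifolds. It is a standard smoothing argument (compare [3]).

**Lemma 5.1 (smoothing).** *Let $F:\mathbf R^n\to\mathbf R$ be Lipschitz, and regular at each point of a nonempty closed set $E$. Then there is a Lipschitz, everywhere regular function $f$ with $f=F$ and $\partial f=\partial F$ on $E$.*

**Proof.** Put $\varepsilon(x):=\min\{1,\operatorname{dist}(x,E)^2\}$. Take a locally finite smooth partition of unity $\{\psi_j\}_{j\ge1}$ on $\mathbf R^n\setminus E$ with compact supports, and let $\varepsilon_j$ be the minimum of $\varepsilon$ on the support of $\psi_j$. Let $F_j$ be a mollification of $F$, with radius at most $\varepsilon_j$ and so small that
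$$\|F_j-F\|_\infty\,(1+\|\nabla\psi_j\|_\infty)\le2^{-j}\varepsilon_j .$$
Define $f:=\sum_j\psi_jF_j$ off $E$, and $f:=F$ on $E$. Then $|f-F|\le\varepsilon$, so $\hat\partial f=\hat\partial F$ on $E$.

Off $E$ the function $f$ is smooth, with
$$\nabla f=\sum_j\psi_j\nabla F_j+\sum_j(F_j-F)\nabla\psi_j .$$
Thus $\nabla f(x)$ lies within $\varepsilon(x)$ of the closed convex hull of the gradients of $F$ at points within $\varepsilon(x)$ of $x$. In particular $f-F$ is locally Lipschitz off $E$ with a uniform constant. It is also continuous and vanishes on $E$, so $f$ is Lipschitz.

For $x\in E$, the same gradient estimate and the upper semicontinuity of $\partial_cF$ give
$$\partial f(x)\subseteq\partial_cF(x)=\hat\partial F(x)=\hat\partial f(x).$$
Hence $f$ is regular at $x$. □

Let $K\subseteq\mathbf R^k$ be compact and convex, with $0$ in its interior. We call $\varphi:\mathbf R^k\to\mathbf R$ a *smooth minorant* of $\sigma_K$ if it is positively homogeneous, is $\mathcal C^\infty$ away from the origin, and has all its gradients in $K$. Each linear function $\langle w,\cdot\rangle$ with $w\in K$ is an example. So is $\sigma_K$ itself, when it is $\mathcal C^\infty$ away from the origin.

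**Proposition 5.2 (prescribed active manifolds).** *Let $\varphi$ be a smooth minorant of $\sigma_K$. Let $\mathcal Y$ be a family of $\mathcal C^\infty$ maps $\mathbf R^d\to\mathbf R^k$ containing the zero map, and let $E$ be the union of their graphs. Assume:*

(a) *the maps and their first derivatives are uniformly bounded, and $\mathcal Y$ is compact in $\mathcal C^1_{\rm loc}$;*

(b) *if $y,\tilde y\in\mathcal Y$ and $y(t)=\tilde y(t)$, then $Dy(t)=D\tilde y(t)$;*

(c) *near each point $(t,z)\in E$ with $z\ne0$, finitely many of the graphs cover $E$;*

(d) *$\varphi\circ y$ is $\mathcal C^\infty$ for each $y\in\mathcal Y$, and $\sigma_K(z)-\varphi(z)=o(|z|)$ as $z\to0$ with $(t,z)\in E$.*

*Then there is a Lipschitz, everywhere regular function $f$ for which the graph of every $y\in\mathcal Y$ is $\mathcal C^\infty$-active at each of its points. Moreover, $f(x)=\arctan\varphi(z)$ and $K(x)=K$ for all $x=(t,z)\in E$.*

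**Proof.** Write $\sigma=\sigma_K$ and $\theta=\arctan\circ\,\varphi$. We have $\varphi(z)-\varphi(z')\le\sigma(z-z')$, the function $\sigma$ is positive away from the origin, and $\arctan$ strictly decreases distances. Therefore
$$\theta(z)<\theta(z')+\sigma(z-z')\quad\text{whenever }z\ne z'.\tag{5}$$
In the manner of McShane's extension [9], define
$$F_y(t,z):=\theta(y(t))+\sigma(z-y(t)),\qquad F:=\min_{y\in\mathcal Y}F_y .$$
By (a), the minimum is attained and $F$ is Lipschitz. The chain rule shows that $\hat\partial F_y(t,z)$ is contained in
$$\Sigma_y(t):=\{(\nabla(\theta\circ y)(t)-Dy(t)^Tw,\;w):w\in K\},$$
with equality when $z=y(t)$.

Since $\theta$ is Lipschitz, we have $|\nabla(\theta\circ y)|\le C|Dy|$. If $y(t)=0$, then $Dy(t)=0$ by (b), so $\Sigma_y(t)=\{0\}\times K$. If $y(t)\neq0$, then $\nabla(\theta\circ y)(t)=Dy(t)^T\nabla\theta(y(t))$. It follows that $\Sigma_y(t)$ is jointly continuous in $(y,t)$. By (b), it depends only on the point $(t,y(t))$.

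Fix $y\in\mathcal Y$ and $x=(t,z)$ with $z=y(t)$. By (5), $F(x)=\theta(z)$, and the minimizing maps at $x$ are exactly those whose graphs contain $x$. By compactness, minimizing maps at points approaching $x$ can cluster only at such maps. We claim that
$$\partial_cF(x)\subseteq\Sigma_y(t)\subseteq\hat\partial F(x).\tag{6}$$

For the first inclusion, suppose $F$ is differentiable at $(t',z')$, and let $\tilde y$ be a minimizing map there. Then $F\le F_{\tilde y}$ with equality at $(t',z')$, so
$$\nabla F(t',z')\in\hat\partial F_{\tilde y}(t',z')\subseteq\Sigma_{\tilde y}(t').$$
Letting $(t',z')\to x$, we see that all limits of gradients lie in the convex set $\Sigma_y(t)$.

For the second inclusion, suppose first that $z\ne0$. By (c), near $x$ the set $E$ is covered by the graphs of finitely many maps $y_1,\dots,y_N$, and we may assume that all these graphs contain $x$. The value $F_{\tilde y}(t',z')$ depends on $\tilde y$ only through $\tilde y(t')$, so $F=\min_jF_{y_j}$ near $x$. At $x$, these finitely many functions have the same value and the same regular subdifferential $\Sigma_y(t)$. The inclusion follows.

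Now suppose $z=0$. Let $(t',z')\to x$, let $\tilde y$ be minimizing at $(t',z')$, and put $\zeta=\tilde y(t')$. Then $\zeta\to0$, so (d) gives $\theta(\zeta)=\sigma(\zeta)+o(|\zeta|)$. Comparison with the zero map gives $\theta(\zeta)\le F(t',z')\le\sigma(z')$, and hence $|\zeta|=O(|z'|)$. Therefore
$$F(t',z')=\sigma(\zeta)+\sigma(z'-\zeta)+o(|z'|)\ge\sigma(z')+o(|z'|).$$
Since $F(x)=0$, this shows $\{0\}\times K\subseteq\hat\partial F(x)$, and (6) is proved.

By (6), $F$ is regular on $E$, and $E$ is closed by (a). Let $f$ be the function given by Lemma 5.1 (smoothing). Along the graph of $y$ it equals the smooth function $\theta\circ y$, and its subdifferential is the continuously varying set $\Sigma_y(t)$. The affine span of this set is a translate of the normal space $\{(-Dy(t)^Tw,w):w\in\mathbf R^k\}$. All the conditions of Definition 2.1 therefore hold. □

## 6. The Branching Theorem

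To obtain the gap $P$ at every point, one would like to use all the translates $t\mapsto P(t-u)$. These cross one another, and they are not locally finite. We restore local finiteness by letting the translates merge, like the branches of a tree, as they leave $\mathcal M$. The result resembles a branched manifold in the sense of Williams [13]. We then remove the crossings by displacing the branches slightly in a spare normal direction, which is what codimension one lacks.

The tree is supplied by a one-variable lemma.

**Lemma 6.1 (tree).** *Given an integer $\nu\ge1$ and $\delta>0$, there exist a compact metric space $\Omega$ and $\mathcal C^\infty$ maps $(L_\omega,\Gamma_\omega):\mathbf R\to\mathbf R\times\mathbf R^\nu$, indexed by $\omega\in\Omega$, such that:*

(i) *they depend continuously on $\omega$ in the uniform $\mathcal C^1$ norm, and this norm is at most $C\delta$, where $C$ depends only on $\nu$;*

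(ii) *the points $\Gamma_\omega(0)$ fill the cube $[0,\delta]^\nu$;*

(iii) *for each $r>0$, they have only finitely many distinct restrictions to $[r,\infty)$;*

(iv) *if $L_\omega(r)=L_{\omega'}(r)$ at some $r>0$, then $(L_\omega,\Gamma_\omega)$ and $(L_{\omega'},\Gamma_{\omega'})$ have the same value and the same derivative at $r$.*

*When $\nu=1$ we may take $\Gamma_\omega=L_\omega$.*

**Proof.** For $j\geq0$ put $\varepsilon_j=\delta2^{-\nu j^2}$ and $\eta_j=\delta2^{-j^2}$. For $j\ge1$ the sets
$$D_j:=\{0,\varepsilon_j,2\varepsilon_j,\dots,\varepsilon_{j-1}-\varepsilon_j\},\qquad V_j:=\{0,\eta_j,2\eta_j,\dots,\eta_{j-1}-\eta_j\}^\nu$$
both have $2^{\nu(2j-1)}$ elements. Fix bijections $a_j:D_j\to V_j$, using the identity when $\nu=1$.

Choose a nonincreasing $\mathcal C^\infty$ function $\chi$ that equals $1$ on $(-\infty,1]$, is positive on $(-\infty,2)$, and vanishes on $[2,\infty)$. For $\omega=(b_j)$ in $\Omega:=\prod_jD_j$, set
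$$L_\omega(r):=\sum_{j\ge1}\chi(2^jr)\,b_j,\qquad\Gamma_\omega(r):=\sum_{j\ge1}\chi(2^jr)\,a_j(b_j).$$
The $l$th derivatives of the $j$th terms are $O(\delta2^{lj-(j-1)^2})$, uniformly in $\omega$. This gives smoothness and (i). Property (ii) is the expansion of a point of the cube in digits. Property (iii) holds because only finitely many terms are nonzero on $[r,\infty)$.

For (iv), let $j$ be the first index at which $\omega$ and $\omega'$ differ, and choose $J>j$ with $2^Jr\ge2$. Since $\chi$ is nonincreasing,
$$|L_\omega(r)-L_{\omega'}(r)|\ge\chi(2^jr)\Big(\varepsilon_j-\sum_{i=j+1}^J(\varepsilon_{i-1}-\varepsilon_i)\Big)=\chi(2^jr)\,\varepsilon_J .$$
If the left side vanishes, then $2^jr\ge2$. In that case all terms from the $j$th onward vanish at $r$ together with their derivatives, and the earlier terms coincide. □

**Theorem 6.2 (branching).** *Let $d\ge1$ and $k\ge2$, and let $K\subseteq\mathbf R^k$ be compact and convex with nonempty interior. Let $P:\mathbf R^d\to\mathbf R^k$ be a nonzero homogeneous polynomial map of degree $m\ge2$. Assume one of the following:*

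(A) *$P=qe$ for a vector $e$ and a nonnegative polynomial $q$;*

(B) *$P$ takes values in a proper subspace, $\sigma_K\circ P$ is a polynomial, and either $K$ is a polytope or $\sigma_K$ is $\mathcal C^\infty$ away from the origin.*

*Then there exist $\delta\in(0,\frac12]$ and a Lipschitz, everywhere regular function $f$ on $\mathbf R^d\times\mathbf R^k$ such that:*

(i) *$\mathcal M=\mathbf R^d\times\{0\}$ is $\mathcal C^\infty$-active at each of its points, with $f=0$ and $\partial f=\{0\}\times K$ on $\mathcal M$;*

(ii) *for every $u\in[0,\delta]^d$ and every $c\in[1-\delta,1]$, some manifold that is $\mathcal C^\infty$-active at $(u,0)$ has gap $cP$ and value gap $c\,\sigma_K\circ P$ over $\mathcal M$.*

**Proof.** Translating $K$ amounts to adding a linear function to $f$, so we may assume $0\in\operatorname{int}K$. After rotating $\mathbf R^k$, we may also assume that the last coordinate of $P$ vanishes. Let $e_k$ be the last coordinate vector.

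There is a smooth minorant $\varphi$ with $\varphi\circ P=\sigma_K\circ P$. In case (A), take $\varphi=\langle w,\cdot\rangle$, where $w$ maximizes $\langle\cdot,e\rangle$ over $K$. In case (B) with $\sigma_K$ smooth, take $\varphi=\sigma_K$. In case (B) with $K$ a polytope, the polynomial $\sigma_K\circ P$ agrees with $\langle w,P\rangle$ on an open set for some vertex $w$. The two then agree everywhere, and we take $\varphi=\langle w,\cdot\rangle$. In all cases $\sigma_K\circ P$ is a polynomial.

Let $Y:=\psi P$, where $\psi\ge0$ is smooth, has compact support and equals $1$ near the origin. Then $\varphi\circ Y=\sigma_K\circ Y$ is smooth and nonnegative, so it is $O(|s-s_0|^2)$ near any zero $s_0$ of $Y$. As $\sigma_K$ dominates a multiple of the norm,
$$Y(s_0)=0\quad\Rightarrow\quad DY(s_0)=0.\tag{7}$$

Put $\rho:=|Y|^2$. Let $\mu(r):=\exp(-1/r)$ for $r>0$, and $\mu(r):=0$ otherwise. Apply Lemma 6.1 (tree) with $\nu=d+1$, and split $\Gamma_\omega=(U_\omega,\gamma_\omega)\in\mathbf R^d\times\mathbf R$. Define
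$$\begin{aligned}T_\omega(s)&:=U_\omega(\rho(s))+\big(1+\gamma_\omega(\rho(s))\big)s,\\ S_\omega(s)&:=Y(s)+\lambda_\omega(s)e_k,\qquad\text{where }\lambda_\omega(s):=\mu(\rho(s))L_\omega(\rho(s)).\end{aligned}$$
Since $\rho$ has compact support, we can fix $\delta\le\frac12$ so small that $\|DT_\omega-I\|\le\frac12$ everywhere, for all $\omega$. Each $T_\omega$ is then a diffeomorphism of $\mathbf R^d$. Let $\mathcal Y$ consist of the zero map and the maps
$$y_\omega:=S_\omega\circ T_\omega^{-1}\qquad(\omega\in\Omega).$$
We check the four conditions of Proposition 5.2.

**(Compactness)** Condition (a) follows from Lemma 6.1(i), the bound on $DT_\omega-I$, and the compactness of $\Omega$.

**(Tangency)** If $S_\omega(s)=0$, then $Y(s)=0$, and (7) gives $DS_\omega(s)=0$. This settles (b) at points of $\mathcal M$.

Suppose instead that $T_\omega(s)=T_{\omega'}(s')$ and $S_\omega(s)=S_{\omega'}(s')\ne0$. The first $k-1$ coordinates give $Y(s)=Y(s')$, so $\rho(s)=\rho(s')=:r$, and $r>0$. The last coordinate then gives $L_\omega(r)=L_{\omega'}(r)$. By Lemma 6.1(iv), the values and derivatives of $L$, $U$ and $\gamma$ at $r$ are the same for $\omega$ and $\omega'$. The equation $T_\omega(s)=T_{\omega'}(s')$ now forces $s=s'$. At this point $DT_\omega=DT_{\omega'}$ and $DS_\omega=DS_{\omega'}$, which proves (b).

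**(Local finiteness)** If $(t,z)\in E$ and $z\ne0$, then the first $k-1$ coordinates of $z$ are not all zero. All nearby points of $E$ therefore have the form $(T_\omega(s),S_\omega(s))$ with $\rho(s)\ge r$, for some fixed $r>0$. Condition (c) follows from Lemma 6.1(iii).

**(Values)** We have $\varphi\circ Y=\sigma_K\circ Y$ and $|S_\omega|\ge|Y|$. Hence, uniformly in $\omega$,
$$(\sigma_K-\varphi)(S_\omega)=O(|\lambda_\omega|)=o(|S_\omega|)\quad\text{as }S_\omega\to0.$$
The function $\varphi\circ S_\omega-\varphi\circ Y$ vanishes where $\rho=0$. Elsewhere it equals
$$\lambda_\omega\int_0^1\langle\nabla\varphi(Y+\tau\lambda_\omega e_k),e_k\rangle\,d\tau .$$
The argument of $\nabla\varphi$ has norm at least $\sqrt\rho$. By homogeneity, each derivative of the integral therefore grows at most like a power of $1/\rho$ as $\rho\to0$. On the other hand, $\lambda_\omega$ and its derivatives decay faster than every power of $\rho$. The same is then true of the product and all its derivatives, so its extension by zero is $\mathcal C^\infty$. Thus $\varphi\circ y_\omega$ is $\mathcal C^\infty$, and (d) holds.

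Proposition 5.2 now provides $f$, and the zero map gives (i). For (ii), note that $(1+\delta)^{-m}\le1-\delta$. Given $u$ and $c$, Lemma 6.1(ii) therefore yields $\omega$ with $U_\omega(0)=u$ and $(1+\gamma_\omega(0))^{-m}=c$. Near $s=0$ we have
$$T_\omega(s)=u+(1+\gamma_\omega(0))s+O(|s|^{2m}),\qquad S_\omega(s)=P(s)+o(|s|^m).$$
Hence $y_\omega(u+s)=cP(s)+o(|s|^m)$, and
$$f(u+s,y_\omega(u+s))=\arctan\varphi(y_\omega(u+s))=c\,\sigma_K(P(s))+o(|s|^m),$$
as required. □

Taking $P(s)=|s|^2e$ gives, for any $K$ and at every point of the cube, a continuum of active manifolds with distinct second fundamental forms. In codimension two, Corollary 4.2(ii) and case (A) together give a complete classification.

**Corollary 6.3 (gaps in codimension two).** *Let $\mathcal M=\mathbf R^d\times\{0\}\subseteq\mathbf R^d\times\mathbf R^2$, and let $K\subseteq\mathbf R^2$ be compact and convex with nonempty interior. Consider the locally Lipschitz functions for which $\mathcal M$ is everywhere $\mathcal C^\infty$-active with subdifferential $\{0\}\times K$. For a nonzero homogeneous polynomial map $P:\mathbf R^d\to\mathbf R^2$ of degree at least two, the following are equivalent.*

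(i) *For some such function, the set of points at which a $\mathcal C^\infty$-active manifold has gap $P$ over $\mathcal M$ is not $(d-1)$-rectifiable.*

(ii) *For some such function, this set has nonempty interior in $\mathcal M$.*

(iii) *$P=qe$ for a vector $e$ and a nonnegative polynomial $q$.*

**Example 6.4 (a spare direction).** The map $P(s)=(s_1^2-s_2^2,\,2s_1s_2)$ satisfies $|P(s)|=|s|^2$. When $K$ is the unit disc, it is therefore compatible with parts (i) and (ii) of Theorem 4.1, but part (iii) confines it to a $1$-rectifiable set. If we append a zero coordinate to $P$ and let $K$ be the unit ball of $\mathbf R^3$, then case (B) realizes it on a whole square.

For $k\ge3$ our conditions do not meet. Theorem 4.1 requires only that $DP$ be nowhere surjective, whereas Theorem 6.2 needs a linear relation among the components of $P$ and, in case (B), a condition on $K$. We leave the intermediate cases open.

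## 7. Consequences for Critical Points

Definition 2.2 depends on a choice of active manifold. For typical linear perturbations, the rigidity theorem limits this dependence.

**Corollary 7.1 (comparing second-order tests).** *Let $f$ be locally Lipschitz relative to its domain, and fix a $\mathcal C^2$ manifold $\mathcal M$. For almost every $v\in\mathbf R^n$ the following holds whenever $\mathcal M$ and $\mathcal M'$ are both $\mathcal C^2$-active at a point $x$. If $x$ is a strong critical point of $f-\langle v,\cdot\rangle$ relative to $\mathcal M$, then it is one relative to $\mathcal M'$. If $\mathcal M$ is a hypersurface, the converse also holds.*

**Proof.** Since $\mathcal M$ is a countable union of graphs, we may work in the setting of Theorem 4.1 with $p=2$. The map
$$(u,w)\mapsto(\nabla f_\beta(u)-D\beta(u)^Tw,\;w)$$
is $\mathcal C^1$ on the open set where $f_\beta$ is $\mathcal C^2$. It therefore sends the part of $Z\times\mathbf R^k$ in that set to a null set. Take $v=(a,w)$ outside this null set.

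By (2), any point $x=(u,\beta(u))$ at which $\mathcal M$ is active and $v\in\partial f(x)$ has $u\notin Z$. The restrictions of $f-\langle v,\cdot\rangle$ to $\mathcal M$ and $\mathcal M'$ both have a critical point at $x$. Each grows quadratically exactly when its Hessian is positive definite.

If the manifolds agree to order two, the Hessians are equal by (3). For hypersurfaces this is always the case, by Corollary 4.2. Otherwise the Hessian along $\mathcal M'$ exceeds that along $\mathcal M$ by the form $2(R-\langle w,P\rangle)$, which is nonnegative by Theorem 4.1(i). □

In higher codimension the converse can fail on an open set of perturbations, and the sufficiency of the second-order test fails with it.

**Theorem 7.2 (persistent failure of sufficiency).** *For every $n\ge3$ there exist a locally Lipschitz, everywhere regular function $g:\mathbf R^n\to\mathbf R$ and a nonempty open set $V\subseteq\mathbf R^n$ with the following property. For each $v\in V$, the function $g-\langle v,\cdot\rangle$ has a strong critical point, relative to a $\mathcal C^\infty$-active manifold, that is not a local minimizer.*

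**Proof.** Write $n=d+k$ with $d\ge1$ and $k\ge2$. Apply Theorem 6.2 (branching) with $K$ the unit ball and $P(s)=|s|^2e_1$. Define
$$g(t,z):=f(t,z)-\tfrac12|t|^2,\qquad V:=\{(-u,w):u\in(0,\delta)^d,\ |w|<\tfrac12\}.$$
For $v=(-u,w)\in V$, the perturbed function differs by a constant from
$$h(t,z):=f(t,z)-\tfrac12|t-u|^2-\langle w,z\rangle .$$
Adding a smooth function does not change the active manifolds. At $x=(u,0)$ we have $h(x)=0$ and $\partial h(x)=\{0\}\times(K-w)$, which contains $0$ in its relative interior. Along the active manifold at $x$ with gap $P$,
$$h(u+s,y_\omega(u+s))=\big(\tfrac12-w_1\big)|s|^2+o(|s|^2),$$
so $x$ is a strong critical point. However, $h(u+s,0)=-\frac12|s|^2$, so $x$ is not a local minimizer. □

Thus the prox-regularity assumption in [7, Thm 6.2] cannot be replaced by a generic linear perturbation. This contrasts with lower semicontinuous semi-algebraic functions, for which a generic perturbation is prox-regular, for the subgradient zero, at every critical point [4, Cor. 4.8].

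## 8. Necessity of Flat Terms

Corollary 4.2(i) asserts that Taylor expansions agree. Our last example shows that the hypersurfaces themselves may nevertheless differ at every point of an open piece.

**Example 8.1 (flat branching in the plane).** Let $Y:\mathbf R\to[0,1]$ be $\mathcal C^\infty$, equal to $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and equal to $1$ on $[1,\infty)$. Apply Lemma 6.1 with $\nu=1$ and $\Gamma_\omega=L_\omega$. For small $\delta$, the maps
$$T_\omega(s):=s+L_\omega(Y(s))$$
satisfy $|T_\omega'-1|\le\frac12$. Let $\mathcal Y$ consist of the zero map and the maps $y_\omega:=Y\circ T_\omega^{-1}$, and take $K=[-1,1]$ and $\varphi(z)=z$.

Conditions (a) and (c) of Proposition 5.2 follow from Lemma 6.1(i) and (iii). Condition (d) is immediate because $y_\omega\ge0$. For (b), suppose two of the maps take the same value $r$ at $t$. If $r$ is $0$ or $1$, both derivatives vanish. Otherwise $r=Y(s)$ for a unique $s$, and
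$$t=s+L_\omega(r)=s+L_{\omega'}(r).$$
Lemma 6.1(iv) then shows that the derivatives agree.

We obtain a Lipschitz, everywhere regular function on $\mathbf R^2$ for which the horizontal axis and all the graphs of the $y_\omega$ are $\mathcal C^\infty$-active. The function $y_\omega$ vanishes exactly on $(-\infty,L_\omega(0)]$, and the numbers $L_\omega(0)$ fill $[0,\delta]$. Hence at every point of $[0,\delta]\times\{0\}$ there is an active curve that differs from the axis in every neighbourhood of that point.
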